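# Small mixtures of product distributions need exponentially large restricted Boltzmann machines

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A restricted Boltzmann machine (RBM) is a product of mixtures. Montúfar and Morton (2015) proved that a mixture of product distributions needs exponentially many components to contain it. The converse question asks how many hidden units an RBM needs to approximate, arbitrarily well, every mixture of $k$ product distributions on $n$ bits. It has remained open, with lower bounds linear in $k$ and upper bounds exponential in $n$.

**Results:** We prove that $2^{\Omega(\min(k,n))}$ hidden units are necessary. Once $k/n\to\infty$ the answer is $2^{n-o(n)}$, the same exponent as for approximating all distributions. For fixed $k$, at least $\Omega(n^{k-2})$ units are necessary. The lower bounds hold for almost every mixture, allow unbounded weights, and extend to all tame activation functions. They also give an explicit hard distribution, and an unconditional separation between Boltzmann machines with one and two hidden layers.

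## 1 Introduction

**Motivation.** Two basic ways to model $n$ bits with hidden variables are the mixture of $k$ product distributions, $\mathcal M_{n,k}$, and the restricted Boltzmann machine with $m$ hidden units, $\mathrm{RBM}_{n,m}$. The first has one hidden variable with $k$ states. The second has $m$ binary hidden variables, and is a normalized product of $m$ two-component mixtures. A standard argument for distributed representations is that the first model needs exponentially many components to contain the second [13].

One might expect the opposite simulation to be cheap. One hidden unit per component is enough when the components have disjoint supports [16], and $\mathcal M_{3,3}$ and $\mathrm{RBM}_{3,2}$ have the same closure [19]. In general, let
$$m(n,k)=\min\{m:\ \mathcal M_{n,k}\subseteq\overline{\mathrm{RBM}_{n,m}}\},$$
where the bar denotes closure in the probability simplex. The size of the smallest RBM containing all $k$-component mixtures is one of the open problems in Montúfar's review [11]. To our knowledge, it was not known whether $m(n,k)$ is polynomial in $n$ and $k$, or even linear in $k$.

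**Main contributions.** We show that it is not polynomial, and we find its exponent when the number of components is superlinear. Theorem 6 and Corollary 7 give the following.

| Number of components | Hidden units needed |
|---|---|
| fixed $k\ge3$ | $\Omega(n^{k-2})$ |
| $k\to\infty$, $k=o(n)$ | at least $(n/k)^{(1-o(1))k}$ |
| $k=\Theta(n)$ | $2^{\Theta(n)}$ |
| $k/n\to\infty$ | $2^{n-o(n)}$ |
| $k\ge 2^{\delta n}$, fixed $\delta>0$ | $2^n/n^{O(1)}$ |

The lower bounds hold for almost every mixture. They apply to any model whose log-density is a network with one hidden layer of scalar units, under two assumptions.

**Assumption 1.** The width and the activation functions stay fixed while the approximation error tends to zero.

**Assumption 2.** The activation functions are *tame*: they are definable in an o-minimal expansion of the real field that includes the exponential function.

We also give an explicit mixture of at most $n^2$ uniform distributions on subcubes that needs $2^{n-o(n)}$ hidden units (Theorem 8). Finally, we show that an RBM needs exponentially many units to contain a deep belief network or deep Boltzmann machine with two hidden layers of size $O(n)$ (Corollary 9).

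**Scope of the assumptions.** Assumption 1 is the notion of representation used in the literature on submodels of RBMs [9, 12, 15, 16]. It lets the weights diverge, so our bounds also apply to exact representation. It does not cover approximation to a prescribed positive error.

Assumption 2 holds for the softplus function of the binary RBM. It also holds for ReLU, sigmoid, tanh, polynomials, and the free energy of a categorical hidden unit [22]. Smoothness is not required.

**Previous work.** For $n\ge5$ and $k(n+1)\le2^n$, the mixture model has dimension $k(n+1)-1$ [1], which gives $m(n,k)\ge k-1$. This many units do not always suffice [13], but we know of no earlier lower bound superlinear in $k$. Upper bounds come from universal approximation, for which $2^{n-1}-1$ units suffice [12], and so do $O(2^n\log n/n)$ [15].

Martens et al. [10] proved an exponential lower bound for RBMs representing the inner product function. It tolerates error but restricts the size of the weights, so it is incomparable with ours. Gao and Duan [5] separated shallow from deep Boltzmann machines for quantum states under a complexity assumption. See [18] for a recent study of efficient representation by Boltzmann machines.

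Our proof counts derivatives. This idea goes back to Hilbert's remarks on superpositions in his thirteenth problem [7]. Spans of partial derivatives, and of their multiples by polynomials, are standard measures in arithmetic circuit complexity [17, 8]. There one differentiates in the input. Our input is discrete, so we differentiate in the parameters of the target. At first order, the resulting bound is the rank count for a Jacobian written as a Khatri–Rao product. That form is used in [2, 14] for the dimension of RBMs and in [20] for the local minima of ReLU networks. We need its analogue at orders up to a constant multiple of $n$, together with a proof that it survives passage to the closure.

## 2 Preliminaries and notation

**Model.** Let $X=\{0,1\}^n$ and $\hat x=(1,x)\in\mathbb R^{n+1}$. Fix tame functions $\varphi_1,\dots,\varphi_m:\mathbb R^r\to\mathbb R$. The *network class* $\mathcal N\subseteq\mathbb R^X$, of width $m$ and order $r$, consists of the functions
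$$g_\omega(x)=a^\top\hat x+\sum_{j=1}^m c_j\,\varphi_j(W_j\hat x).\tag{2.1}$$
Here $\omega$ collects the parameters $a\in\mathbb R^{n+1}$, $c_j\in\mathbb R$ and $W_j\in\mathbb R^{r\times(n+1)}$.

A distribution $p$ lies in $\mathrm{RBM}_{n,m}$ exactly when $\log p$ has the form (2.1) with $r=1$, $c_j=1$ and $\varphi_j(z)=\log(1+e^z)$. Hidden units with $s$ states correspond to $r=s-1$ and $\varphi_j(z)=\log(1+\sum_ie^{z_i})$.

**Mixtures.** Throughout, $K=k-1\ge1$. A member of $\mathcal M_{n,k}$ is $p=\sum_{i=0}^Kw_iq_i$, with positive weights $w_i$ and strictly positive product distributions $q_i$. Allowing zeros would not change $m(n,k)$. Define the rows $\theta_i^\top$ of $\theta\in\mathbb R^{K\times(n+1)}$, and the functions $u_i$, $Z$ and $f(\theta)$ on $X$, by
$$u_i(x)=\frac{w_iq_i(x)}{w_0q_0(x)}=e^{\theta_i^\top\hat x},\qquad Z=1+\sum_{i=1}^Ku_i,\qquad f(\theta)=\log Z.\tag{2.2}$$
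The difference $\log p-f(\theta)$ is affine in $x$. Hence
$$\log p\in\overline{\mathcal N}\iff f(\theta)\in\overline{\mathcal N}.\tag{2.3}$$
The map from the mixture weights and Bernoulli parameters to $(q_0,\theta)$ is a diffeomorphism onto $(0,1)^n\times\mathbb R^{K\times(n+1)}$. So "almost every mixture" means the same thing in either set of coordinates.

**Additional notation.** Let $P_t\subseteq\mathbb R^X$ be the space of polynomial functions of degree at most $t$. Its dimension is
$$D(n,t)=\sum_{i=0}^t\binom ni,$$
and we set $D(n,t)=0$ for $t<0$. For subspaces $A,B\subseteq\mathbb R^X$, we write $AB$ for the span of their pointwise products. If $A$ and $B$ are the row spaces of two matrices, then $AB$ is the row space of their Khatri–Rao product. We have $\dim AB\le\dim A\cdot\dim B$ and $P_iP_j=P_{i+j}$. Finally, with $u^\beta=\prod_iu_i^{\beta_i}$, let
$$E_t(\theta)=\operatorname{span}\{u^\beta:\ \beta\in\mathbb Z_{\ge0}^K,\ |\beta|\le t\}.$$

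## 3 Basic properties of derivative spaces

If an RBM can represent all mixtures near a given one, its weights can follow the mixture as the mixture varies. We have no control over how they do so. We therefore need a quantity that stays small for every way of varying the weights.

**Definition 1.** Let $t\ge1$, and let $g$ be a $C^t$ map from an open subset of $\mathbb R^d$ to $\mathbb R^X$. Its *derivative space* at $\theta$ is
$$S_t(g,\theta)=P_t+\sum_{1\le|\gamma|\le t}P_{t-|\gamma|}\cdot\partial^\gamma g(\theta),$$
where $\partial^\gamma$ ranges over partial derivatives in $\theta$.

This is the row space of a matrix of fixed size whose entries depend continuously on the derivatives of $g$. Its dimension is therefore a lower semicontinuous function of those derivatives.

**Networks.** Differentiation never multiplies two different hidden units together. Each unit contributes only the derivatives of its own activation function.

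**Lemma 2.** Let $\theta\mapsto\omega(\theta)$ be a tame map on an open box, and let $g(\theta)=g_{\omega(\theta)}$. For almost every $\theta$, the map $g$ is $C^t$ near $\theta$ and
$$\dim S_t(g,\theta)\le\left(1+m\binom{t+r}{r}\right)D(n,t).\tag{3.1}$$

**Mixtures.** For a mixture, differentiation produces every product of up to $t$ components.

**Lemma 3.** For the map $f$ in (2.2), and every $\theta$,
$$S_t(f,\theta)=Z^{-t}\,P_tE_t(\theta).$$

For binary hidden units we are thus comparing about $mt$ functions with as many as $\binom{t+K}{K}$ functions, each multiplied by $P_t$. Both lemmas are proved in Appendix A.

## 4 Main results

**A test for membership in the closure.** The weights of an approximating sequence may diverge, so Lemma 2 does not apply directly to limits. In Appendix B we show that its conclusion still holds.

**Theorem 4.** Let $U\subseteq\mathbb R^d$ be an open box, and let $f:U\to\mathbb R^X$ be any tame $C^t$ map with $f(U)\subseteq\overline{\mathcal N}$. Then, for every $\theta\in U$,
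$$\dim S_t(f,\theta)\le\left(1+m\binom{t+r}{r}\right)D(n,t).$$

*Proof idea:* Choose an $\varepsilon$-accurate network as a tame function of $(\theta,\varepsilon)$. Along each coordinate line, its error oscillates a number of times that is bounded independently of $\varepsilon$. A small error therefore has small derivatives at most points. We apply Lemma 2 at such points and pass to the limit.

**Dimension of the derivative space of a mixture.** On the finite set $X$, the generators of $P_tE_t(\theta)$ can be linearly dependent. We measure how many remain independent by
$$\rho_t=\max_\theta\frac{\dim P_tE_t(\theta)}{D(n,t)}.$$
In Appendix C we prove three bounds, suited to different ranges of $k$.

**Theorem 5.**

(a) If $1\le t\le n$ and $k\ge t\,2^{\lceil n/t\rceil}$, then $\rho_t=2^n/D(n,t)$.

(b) Let $h\le K$ and $b$ be positive integers, and let $t=h(2^b-1)$. If $hb+t\le n$, then
$$\rho_t\ge\left(2-\frac{2t}{n-hb}\right)^{hb}.$$

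(c) If $t=\lfloor n/(3K)\rfloor\ge1$, then $\rho_t\ge\frac12\binom{t+K}{K}$.

*Proof idea:* It is enough to exhibit one $\theta$ in each case. We let each $u_i$ depend on a single block of coordinates, so that the dimension can be counted block by block.

**Main result: the width needed for a mixture.** Combining these statements gives the following (Appendix D).

**Theorem 6.** Suppose that, for some $t\ge1$,
$$m<\frac{\rho_t-1}{\binom{t+r}{r}}.$$
Then $\log p\notin\overline{\mathcal N}$ for almost every $p\in\mathcal M_{n,k}$.

Let $m_0(n,k)$ be the least $m$ for which $\overline{\mathrm{RBM}_{n,m}}$ contains a set of mixtures of positive measure. By [12],
$$m_0(n,k)\le m(n,k)\le2^{n-1}-1.$$

**Corollary 7.**

1. For $n\ge4$ and $h=\min(k-1,\lfloor n/4\rfloor)$, we have $m_0(n,k)\ge\big((4/3)^h-1\big)/(h+1)$.
2. For fixed $k\ge3$, we have $m_0(n,k)=\Omega(n^{k-2})$.
3. If $k\to\infty$ and $k=o(n)$, then $m_0(n,k)\ge(n/k)^{(1-o(1))k}$.
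4. If $1\le t\le n$ and $k\ge t\,2^{\lceil n/t\rceil}$, then
$$m_0(n,k)\ge\frac1{t+1}\left(\frac{2^n}{D(n,t)}-1\right).\tag{4.1}$$

In particular, both $m_0(n,k)$ and $m(n,k)$ equal $2^{n-o(n)}$ when $k/n\to\infty$. Both equal $2^n/n^{O(1)}$ when $k\ge2^{\delta n}$ for a fixed $\delta>0$.

For hidden units with $s$ states, the lower bound is $\Omega(n^{k-s})$ when $s<k$ are fixed. It is $2^{n-o(n)}$ when $s=o(n)$ and $k/n\to\infty$.

**An explicit distribution.** Partition the coordinates into nonempty blocks $B_1,\dots,B_t$. Assign a different prime $\ell(i,y)$ to each pair consisting of an index $i\le t$ and a string $y\in\{0,1\}^{B_i}$. Define
$$p^*(x)\ \propto\ \sum_{i=1}^t\exp\sqrt{\ell(i,x_{B_i})}.$$
This is a mixture of the uniform distributions on the subcubes $\{x:x_{B_i}=y\}$.

**Theorem 8.** If $p^*\in\overline{\mathrm{RBM}_{n,m}}$, then $m$ is at least the right-hand side of (4.1).

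With $t=\lceil n/\lfloor\log_2n\rfloor\rceil$ blocks of nearly equal size, $p^*$ has at most $n^2$ components and needs $2^{n-o(n)}$ hidden units. The proof is in Appendix E.

**Depth.** Consider the deep belief network and the deep Boltzmann machine with $n$ visible units and two hidden layers, of sizes $k$ and $k+1$. In Appendix F we deduce the following.

**Corollary 9.** If $\overline{\mathrm{RBM}_{n,m}}$ contains all visible distributions of either model, then $m\ge m(n,k)$. Thus $m\ge2^{\Omega(n)}$ when $k=n$, and $m\ge2^{n-o(n)}$ when $k/n\to\infty$.

## 5 Numerical examples

The bound (4.1) is large already at moderate sizes. The table evaluates it using $D(n,t)\le2^{nH(t/n)}$ for $t\le n/2$, where $H$ is the binary entropy.

| $n$ | $k$ | $t$ | Dimension bound | Bound (4.1) |
|---|---|---|---|---|
| 100 | 640 | 20 | 639 | $>10^{7}$ |
| 100 | 10,240 | 10 | 10,239 | $>10^{14}$ |
| 784 | 3,136 | 196 | 3,135 | $>10^{42}$ |
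| 784 | 25,088 | 98 | 25,087 | $>10^{105}$ |

## 6 Discussion

Together with [13], these results show that mixtures of products and products of mixtures are exponentially separated in both directions.

**Few components.** For $3\le k=o(n)$ we have no matching upper bound. Since $\rho_t\le\binom{t+K}{K}$, and $\rho_t=1$ for $t\ge n$, Theorem 6 cannot give more than $\binom{n+K}{K}$. The exponent in part 3 of Corollary 7 is therefore the best this test can give. Whether three components already force superpolynomial width remains open.

**Prescribed accuracy.** For almost every mixture, we prove that its distance from all RBMs below the stated width is positive. We do not estimate that distance. Much smaller RBMs may suffice when a fixed error is allowed.

**Other targets.** Theorem 4 applies to any smooth tame family of functions on the cube. For such a family, a lower bound on the width follows from the rank of one matrix of derivatives at one parameter value.

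# Supplementary information – Appendix

Part I proves the statements of Sections 3 and 4. It uses two technical lemmas, which are proved in Part II.

## Extended preliminaries

We fix the o-minimal structure of Assumption 2. A set or map is *tame* if it is definable in that structure, with real constants allowed. For RBMs, the real field with exponentiation is sufficient, and it is o-minimal by [22]. Any set described by a first-order formula in tame sets and maps is tame. In particular, closures, partial derivatives, and the set of points near which a map is $C^t$ are tame. This remains true in families depending on extra variables.

**Fact 10** ([3]; [4, Section 4]). Let $t\ge1$.

(a) *Cell decomposition.* The domain of a tame map is a finite disjoint union of tame embedded $C^t$ submanifolds, on each of which the map is $C^t$. Consequently, a tame set differs from its interior by a null set, and a tame map on an open set is $C^t$ near almost every point.

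(b) *Uniform finiteness.* For a tame set $A\subseteq\mathbb R^d\times\mathbb R$, there is a constant $C$ such that every fibre $\{z:(y,z)\in A\}$ is a union of at most $C$ points and intervals.

(c) *Choice.* For a tame set $A\subseteq\mathbb R^d\times\mathbb R^e$, there is a tame map $\omega$ with $(y,\omega(y))\in A$ whenever the fibre over $y$ is nonempty.

**Fact 11** ([6]). If $e\le\min(j,L-j)$, the $\binom Le$ multilinear monomials of degree $e$ are linearly independent on the slice $\{y\in\{0,1\}^L:|y|=j\}$. Here $|y|$ is the Hamming weight.

We also use two inequalities, valid for $1\le t\le n$:
$$D(n-1,t)\ge\Big(1-\frac tn\Big)D(n,t),\qquad D(n,t-1)\le\frac{t}{n-t+1}\,D(n,t).\tag{P}$$
They follow by summing the identities $\binom{n-1}i=(1-\frac in)\binom ni$ and $\binom n{i-1}=\frac i{n-i+1}\binom ni$ over $i\le t$.

# Part I. Proofs of the main results

## A Derivative spaces: proofs of Lemmas 2 and 3

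**Proof of Lemma 2.** We first deal with possible non-smoothness of the activations. For each $j$, use Fact 10(a) to partition $\mathbb R^r$ into finitely many submanifolds on which $\varphi_j$ is $C^t$. For each such piece $M$ and each $x\in X$, the set $\{\theta:W_j(\theta)\hat x\in M\}$ is tame. By Fact 10(a), almost every $\theta$ therefore has a neighbourhood on which

- the map $\omega$ is $C^t$, and
- for every pair $(j,x)$, the point $W_j\hat x$ stays in a single piece.

Fix such a $\theta$. A $C^t$ function on an embedded $C^t$ submanifold extends locally to a $C^t$ function on the ambient space. So there are $C^t$ functions $\varphi_{j,x}$, defined near $W_j(\theta)\hat x$, such that $\varphi_j(W_j\hat x)=\varphi_{j,x}(W_j\hat x)$ on a neighbourhood of $\theta$. In particular, $g$ is $C^t$ there.

We claim that, for $|\gamma|\le t$,
$$\partial^\gamma\big[c_j\,\varphi_{j,x}(W_j\hat x)\big]=\sum_{|\beta|\le|\gamma|}Q_{j,\gamma,\beta}(x)\,(\partial^\beta\varphi_{j,x})(W_j\hat x).\tag{A.1}$$
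Here $\beta\in\mathbb Z_{\ge0}^r$, and $Q_{j,\gamma,\beta}$ is a polynomial in $x$ of degree at most $|\beta|$, whose coefficients are $C^{t-|\gamma|}$ functions of $\theta$.

The claim is clear for $\gamma=0$. Apply one more derivative to a term of (A.1). If it falls on $Q_{j,\gamma,\beta}$, the degree in $x$ does not increase. If it falls on the other factor, it raises $|\beta|$ by one and multiplies by a coordinate of $(\partial W_j)\hat x$, which is affine in $x$. This proves (A.1) by induction.

Let $A\subseteq\mathbb R^X$ be spanned by the constant $1$ and the functions
$$x\mapsto(\partial^\beta\varphi_{j,x})(W_j(\theta)\hat x),\qquad j\le m,\quad|\beta|\le t.$$
Then $\dim A\le1+m\binom{t+r}r$. Every derivative of $a^\top\hat x$ lies in $P_1$. Together with (A.1), this gives $\partial^\gamma g(\theta)\in P_{|\gamma|}A$ for $1\le|\gamma|\le t$. Hence $S_t(g,\theta)\subseteq P_tA$, and (3.1) follows. ∎

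**Proof of Lemma 3.** Let $F(z)=\log(1+\sum_{i=1}^Ke^{z_i})$, so that $f(\theta)(x)=F(\theta\hat x)$. Index the coordinates of $\hat x$ by $0,\dots,n$. The chain rule gives
$$\frac{\partial^ef(\theta)(x)}{\partial\theta_{i_1a_1}\cdots\partial\theta_{i_ea_e}}=\hat x_{a_1}\cdots\hat x_{a_e}\,(\partial_{i_1}\cdots\partial_{i_e}F)(\theta\hat x).$$
Since $\hat x_0=1$, the products $\hat x_{a_1}\cdots\hat x_{a_e}$ span $P_e$. Therefore $S_t(f,\theta)=P_tB$, where $B$ is spanned by $1$ and the functions $(\partial^\alpha F)(\theta\hat x)$ with $1\le|\alpha|\le t$.

Put $\pi_i=\partial_iF=e^{z_i}/(1+\sum_le^{z_l})$. Then
$$\partial_i\pi^\alpha=\alpha_i\pi^\alpha-|\alpha|\,\pi_i\pi^\alpha.$$
By induction on $|\alpha|\ge1$,
$$\partial^\alpha F=(-1)^{|\alpha|-1}(|\alpha|-1)!\;\pi^\alpha+(\text{a polynomial in }\pi\text{ of degree less than }|\alpha|).$$
This system is triangular. So $B$ is the space of polynomials of degree at most $t$ in the functions $\pi_i=u_i/Z$.

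Finally, for $|\alpha|\le t$,
$$Z^t\pi^\alpha=u^\alpha\Big(1+\sum_iu_i\Big)^{t-|\alpha|},\qquad Z^{-t}u^\alpha=\pi^\alpha\Big(1-\sum_i\pi_i\Big)^{t-|\alpha|}.$$
These identities show that $B=Z^{-t}E_t(\theta)$. ∎

## B Passing to the closure: proof of Theorem 4

We use the following lemma, proved in Appendix G.

**Lemma 12.** Let $Q\subset\mathbb R^d$ be an open box with sides of length at most $1$. Let $(\theta,\varepsilon)\mapsto e_\varepsilon(\theta)$ be a tame real function on $Q\times(0,1)$ with $|e_\varepsilon|\le\varepsilon$. Then, for every $|\gamma|\le t$, the almost everywhere defined function $\partial^\gamma e_\varepsilon$ tends to zero in measure as $\varepsilon\to0$.

Fix $\theta_0\in U$, and let $R=\dim S_t(f,\theta_0)$. By lower semicontinuity, there is an open box $Q\ni\theta_0$, with sides at most $1$ and $\overline Q\subset U$, such that $\dim S_t(f,\theta)\ge R$ on $\overline Q$.

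The set
$$\{(\theta,\varepsilon,\omega):\ \theta\in Q,\ 0<\varepsilon<1,\ \|g_\omega-f(\theta)\|_\infty\le\varepsilon\}$$
is tame. Its fibre over every $(\theta,\varepsilon)\in Q\times(0,1)$ is nonempty, because $f(\theta)\in\overline{\mathcal N}$. Fact 10(c) gives a tame choice $\omega(\theta,\varepsilon)$. Write $G_\varepsilon(\theta)=g_{\omega(\theta,\varepsilon)}$.

Apply Lemma 12 to each of the $2^n$ coordinates of $G_\varepsilon-f$. For every integer $\nu\ge1$ there is then an $\varepsilon_\nu$ such that
$$\|\partial^\gamma G_{\varepsilon_\nu}(\theta)-\partial^\gamma f(\theta)\|_\infty\le1/\nu\qquad\text{for all }|\gamma|\le t$$
on a subset of $Q$ of positive measure. By Lemma 2, this subset contains a point $\theta_\nu$ at which $G_{\varepsilon_\nu}$ satisfies (3.1).

Pass to a subsequence with $\theta_\nu\to\theta_*\in\overline Q$. Since $f$ is $C^t$, we have $\partial^\gamma G_{\varepsilon_\nu}(\theta_\nu)\to\partial^\gamma f(\theta_*)$ for all $|\gamma|\le t$. Lower semicontinuity now gives
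$$R\le\dim S_t(f,\theta_*)\le\liminf_\nu\ \dim S_t(G_{\varepsilon_\nu},\theta_\nu)\le\left(1+m\binom{t+r}r\right)D(n,t).\qquad∎$$

## C Counting independent functions: proof of Theorem 5

In each part we specify some of the functions $u_i$, each of the form $e^{\theta_i^\top\hat x}$. The remaining ones are set to $1$.

**(a)** Partition the coordinates into $t$ blocks of size at most $\lceil n/t\rceil$. For every nonempty subset $A$ of a block, let one of the $u_i$ be
$$\prod_{a\in A}2^{x_a}=\prod_{a\in A}(1+x_a).$$
This uses at most $t(2^{\lceil n/t\rceil}-1)\le K$ functions. Those belonging to one block, together with $1$, span all functions of that block. Products with at most one factor from each block therefore span $\mathbb R^X$. These products lie in $E_t(\theta)$, so $P_tE_t(\theta)=\mathbb R^X$.

**(b)** Take $h$ disjoint blocks of size $b$, and put $v=hb$. Let $u_i=2^{N_i(x)}$, where $N_i(x)$ is the integer whose binary digits form block $i$. The function $u_i$ takes distinct values on the $2^b$ states of its block. Hence $1,u_i,\dots,u_i^{2^b-1}$ span all functions of that block.

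Since $t=h(2^b-1)$, the space $E_t(\theta)$ contains all functions of these $v$ coordinates. Multiply them by polynomials of degree at most $t$ in the other $n-v$ coordinates. Applying the first inequality of (P) $v$ times, we obtain
$$\dim P_tE_t(\theta)\ge2^vD(n-v,t)\ge2^v\Big(1-\frac t{n-v}\Big)^vD(n,t).$$

**(c)** Take $K$ disjoint blocks $B_1,\dots,B_K$ of size $3t$, and let $u_i=2^{|x_{B_i}|}$. Put $\Gamma=\{\gamma\in\mathbb Z_{\ge0}^K:|\gamma|\le t\}$, and define the disjoint sets
$$X_\gamma=\{x\in X:\ |x_{B_i}|=t+\gamma_i\text{ for all }i\},\qquad\gamma\in\Gamma.$$
The following lemma is proved in Appendix H.

**Lemma 13.** For every $\gamma\in\Gamma$, the restriction of $P_t$ to $X_\gamma$ has dimension at least $D(n,t)/2$.

For $\beta\in\Gamma$, the function
$$\prod_{i=1}^K\ \prod_{j=0}^{\beta_i-1}\big(u_i-2^{t+j}\big)$$
lies in $E_t(\theta)$. It is constant on each $X_\gamma$, and it is nonzero there exactly when $\gamma\ge\beta$ coordinatewise. The matrix of these values is triangular with nonzero diagonal.

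It follows that the restriction of $E_t(\theta)$ to $\bigcup_\gamma X_\gamma$ contains the indicator of every $X_\gamma$. Thus
$$\dim P_tE_t(\theta)\ge\sum_{\gamma\in\Gamma}\dim\big(P_t|_{X_\gamma}\big)\ge\frac12\binom{t+K}KD(n,t).\qquad∎$$

## D Width bounds: proofs of Theorem 6 and Corollary 7

**Proof of Theorem 6.** By (2.3), it suffices to show that the tame set $\{\theta:f(\theta)\in\overline{\mathcal N}\}$ is null. Otherwise it contains an open box $U$, by Fact 10(a).

The space $P_tE_t(\theta)$ is the row space of a matrix whose entries are real analytic in $\theta$. Some minor of size $\rho_tD(n,t)$ is not identically zero, so it is nonzero at some $\theta\in U$. At that point Lemma 3 gives $\dim S_t(f,\theta)=\rho_tD(n,t)$, since $Z>0$. Theorem 4 then gives $\rho_t\le1+m\binom{t+r}r$, contrary to the hypothesis. ∎

**Proof of Corollary 7.** If a strictly positive $p$ is a limit of RBM distributions, then $\log p$ is the limit of their logarithms. Theorem 6 with $r=1$ therefore gives
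$$m_0(n,k)\ge\frac{\rho_t-1}{t+1}\qquad\text{for every }t\ge1.$$

*Part 1.* Use Theorem 5(b) with $b=1$ and $t=h$. Since $h/(n-h)\le1/3$, we get $\rho_h\ge(4/3)^h$.

*Part 2.* In Theorem 5(c) we have $t=\Theta(n)$ and $\rho_t=\Omega(n^{k-1})$.

*Part 3.* Let $\lambda=n/K\to\infty$. Use Theorem 5(b) with $h=K$ and $b=\lfloor\log_2(\lambda/\log\lambda)\rfloor$. Then $t\le n/\log\lambda=o(n)$ and $Kb=o(n)$. Hence
$$\rho_t\ge(2-o(1))^{Kb}=\lambda^{(1-o(1))K}.$$
The denominator is negligible, because $K\to\infty$ implies $t+1\le K\lambda=\lambda^{o(K)}$.

*Part 4.* Inequality (4.1) follows from Theorem 5(a).

Now suppose $k/n\to\infty$. Fix an integer $b\ge3$, and let $t=\lceil n/b\rceil$. For large $n$ we have $t2^{\lceil n/t\rceil}\le t2^b\le k$. By (4.1) and the entropy bound on $D(n,t)$,
$$\liminf_{n\to\infty}\frac1n\log_2m_0(n,k)\ge1-H(1/b).$$
Letting $b\to\infty$ gives $m_0(n,k)\ge2^{n-o(n)}$.

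If $k\ge2^{\delta n}$, take the constant $t=\lfloor1/\delta\rfloor+1$. For large $n$, inequality (4.1) applies and gives $m_0(n,k)=\Omega(2^n/n^t)$.

For hidden units with $s$ states, the denominator $t+1$ becomes $\binom{t+s-1}{s-1}$. For $t\le n$, this is $O(n^{s-1})$ when $s$ is fixed and $2^{o(n)}$ when $s=o(n)$. The same choices of $t$ give the last two claims. ∎

## E The explicit distribution: proof of Theorem 8

For a vector $\lambda=(\lambda_{i,y})$ of positive numbers, put
$$Z_\lambda(x)=\sum_{i=1}^t\lambda_{i,x_{B_i}},\qquad p_\lambda\propto Z_\lambda,\qquad f^*(\lambda)=\log Z_\lambda.$$
The function $Z_\lambda(x)$ is linear in $\lambda$. So, for every $y\in X$,
$$\frac{\partial^tf^*(\lambda)(x)}{\partial\lambda_{1,y_{B_1}}\cdots\partial\lambda_{t,y_{B_t}}}=\frac{(-1)^{t-1}(t-1)!}{Z_\lambda(x)^t}\,\mathbf 1[x=y].$$
Thus $S_t(f^*,\lambda)=\mathbb R^X$ for every $\lambda$.

Let $\Lambda=\{\lambda>0:p_\lambda\in\overline{\mathrm{RBM}_{n,m}}\}$. In terms of exponentiated weights, the probabilities of an RBM are rational functions with rational coefficients. By quantifier elimination [21], membership in $\Lambda$ is determined by the signs of finitely many nonzero polynomials in $\mathbb Q[\lambda]$.

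We have $p^*=p_{\lambda^*}$ with $\lambda^*_{i,y}=\exp\sqrt{\ell(i,y)}$. Square roots of distinct primes are linearly independent over $\mathbb Q$. The Lindemann–Weierstrass theorem states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. Hence none of the polynomials above vanishes at $\lambda^*$.

If $\lambda^*\in\Lambda$, then $\Lambda$ therefore contains an open box around $\lambda^*$. On that box $f^*$ takes values in $\overline{\mathcal N}$, where $\mathcal N$ is the softplus class of width $m$. Theorem 4 gives $2^n\le(1+m(t+1))D(n,t)$, as claimed. ∎

## F Two hidden layers: proof of Corollary 9

For $z\in\mathbb R^n$, let $q_z(x)=e^{z^\top x}/C(z)$ be the product distribution with logits $z$. The visible distributions of the deep belief network and the deep Boltzmann machine are, respectively,
$$\sum_{h\in\{0,1\}^k}R(h)\,q_{Vh+b}(x)\qquad\text{and}\qquad\mathrm{const}\cdot\sum_{h\in\{0,1\}^k}R(h)\,e^{(Vh+b)^\top x}.$$
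Here $R\in\mathrm{RBM}_{k,k+1}$, $V\in\mathbb R^{n\times k}$ and $b\in\mathbb R^n$ are arbitrary.

Given a mixture $\sum_{i=1}^kw_iq_{z_i}$, take $b=0$ and let $V$ have columns $z_i$. By [9], every distribution supported on $k$ states is a limit of RBMs with $k+1$ hidden units. So $R$ can tend to any distribution on the unit vectors of $\mathbb R^k$.

Give the $i$-th unit vector mass $w_i$ in the first model, and mass proportional to $w_i/C(z_i)$ in the second. In both cases the visible distribution tends to the given mixture. Any closed set containing either model therefore contains $\mathcal M_{n,k}$, which proves $m\ge m(n,k)$. The stated rates follow from Corollary 7. ∎

# Part II. Proofs of technical results

## G Small tame functions have small derivatives: proof of Lemma 12

Let $\Omega_\varepsilon$ be the set of points of $Q$ near which $e_\varepsilon$ is $C^t$. It is open, and it has full measure by Fact 10(a). The set $\{(\theta,\varepsilon):\theta\in\Omega_\varepsilon\}$ is tame, and so are the functions $\partial^\gamma e_\varepsilon(\theta)$ on it, for $|\gamma|\le t$.

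We use induction on $|\gamma|$. The case $\gamma=0$ is the hypothesis. Suppose that $|\gamma|<t$ and that $h_\varepsilon=\partial^\gamma e_\varepsilon$ tends to zero in measure. Fix a coordinate $i$. For $\delta,\eta>0$, define
$$A_{\varepsilon,\delta,\eta}=\{\theta\in\Omega_\varepsilon:\ |h_\varepsilon(\theta)|\le\eta,\ |\partial_ih_\varepsilon(\theta)|\ge\delta\}.$$

By Fact 10(b), this set meets each line parallel to the $i$-th axis in at most $C$ points and intervals. The constant $C$ does not depend on the line or on $\varepsilon,\delta,\eta$.

On each such interval, $h_\varepsilon$ is continuously differentiable and takes values in $[-\eta,\eta]$. Its derivative has absolute value at least $\delta$, and hence constant sign. The interval therefore has length at most $2\eta/\delta$. By Fubini's theorem, $\operatorname{vol}(A_{\varepsilon,\delta,\eta})\le2C\eta/\delta$. Consequently,
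$$\operatorname{vol}\{|\partial_ih_\varepsilon|\ge\delta\}\le\operatorname{vol}\{|h_\varepsilon|>\eta\}+\frac{2C\eta}\delta.$$
Let $\varepsilon\to0$ and then $\eta\to0$. This shows that $\partial_ih_\varepsilon$ tends to zero in measure, and completes the induction. ∎

## H Polynomials on a product of slices: proof of Lemma 13

Put $L=3t$. The set $X_\gamma$ is the product of the cube $\{0,1\}^{n-KL}$ and $K$ slices $\{y\in\{0,1\}^L:|y|=j\}$, each with $t\le j\le L-t$.

Consider one such slice, and let $e\le t$. For every set $A$ of at most $e$ coordinates, the monomial $y^A=\prod_{a\in A}y_a$ satisfies
$$\sum_{A'\supseteq A,\ |A'|=e}y^{A'}=\binom{j-|A|}{e-|A|}\,y^A$$
on the slice. The coefficient is nonzero, so the monomials of degree $e$ span all polynomials of degree at most $e$ there. By Fact 11, that space has dimension $\binom Le$.

We can therefore choose linearly independent polynomial functions on the slice, with $\binom Le-\binom L{e-1}$ of them of degree $e$, for each $0\le e\le t$. Up to degree $t$, the generating function of these counts is $(1-z)(1+z)^L$. On the remaining cube we choose the multilinear monomials.

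Products of one chosen function from each factor are linearly independent on $X_\gamma$. Those of total degree at most $t$ belong to $P_t|_{X_\gamma}$. Their number is
$$[z^t]\ \frac{(1-z)^K(1+z)^n}{1-z}=\sum_{i\ge0}(-1)^i\binom KiD(n,t-i).\tag{H.1}$$

Since $Kt\le n/3$, the second inequality of (P) gives, for $1\le e\le t$,
$$K\,D(n,e-1)\le\frac{Kt}{n-t+1}\,D(n,e)\le\frac12D(n,e).$$
Also $\binom K{i+1}\le K\binom Ki$. So the terms of the alternating sum (H.1) are nonincreasing in absolute value. The sum is therefore at least
$$D(n,t)-K\,D(n,t-1)\ge\frac12D(n,t).\qquad∎$$
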